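# Recurrent Networks That Remember Reveal Their Weights to Interactive Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) can be studied by feeding it probing inputs and watching its responses. When does it pay to choose each input in light of earlier responses? We study this question for single-layer LSTMs and tanh RNNs with noisy responses, such as sampled tokens. Averaging recovers the weights to accuracy $\varepsilon$ in order $\varepsilon^{-2}$ steps. We prove an alternative for every network outside an explicit algebraic set. Either it forgets exponentially fast on a dense set of input streams, or interactive probing recovers all weights of its recurrent cell in $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ steps. Robustly storing one bit is enough for the second case, and the rate cannot be improved in general. On open sets of such networks of every width, non-interactive probing needs $\Omega(1/\varepsilon)$ steps. For tanh RNNs whose input matrix has full row rank, we find the threshold for fast recovery and the optimal probe length, including its leading constant.

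## 1 Introduction

Probing represents a neural network by its responses to chosen inputs. Herrmann, Faccio and Schmidhuber (2024) introduced *interactive* probing encoders for RNNs, in which each input depends on the preceding responses. In their experiments, interaction was decisive for models of formal languages and made little difference for digit classifiers. They also constructed a finite set of computable functions on which interaction saves exponentially many queries, and expected this theory to carry over to realistic RNNs.

The transfer is not automatic. LSTMs are analytic, and a member of an analytic family with $p$ parameters is determined by $2p+1$ fixed generic probes if the responses are exact (Sontag, 2002). An exponential advantage therefore has to involve something else, such as the accuracy of the responses. Moreover, a constructed example does not tell us which networks give interaction an advantage.

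We show that memory is enough to make interactive probing exponentially accurate. A network that remembers has an unstable periodic orbit. A prober can balance the network on that orbit, and the inputs needed to do so encode the weights to a number of digits proportional to the elapsed time.

**The paper makes four contributions:**

1. We prove that a nondegenerate LSTM or tanh RNN that remembers reveals *all* of its cell weights in $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ interactive steps, at any fixed noise level. Instability, controllability and observability are derived in the proof.
2. We prove a matching lower bound on a ball of such networks. Even the iterated logarithm is necessary.
3. We exponentially separate interactive from non-interactive probing on open sets of weights, for both architectures and every width.
4. For tanh RNNs whose input matrix has full row rank, we show that one joint spectral radius decides whether fast recovery is possible and how long the probes must be.

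## 2 Related Work

Sarangi et al. (2026) prove identification and universality results for finitely many exact probes. Grohs and Trödler (2026) prove stable sampling for tanh networks on compact sets of regular parameters. These works use fixed probes. Repeating a fixed finite set of probes under noise costs order $\varepsilon^{-2}$ observations.

Bengio et al. (1994) formalized robust storage of a bit, and Jaeger (2001) studied forgetting as the echo state property. Pascanu et al. (2013) connected boundaries between basins of attraction with exploding gradients.

Exponential estimation rates are classical for explosive linear autoregressions (White, 1958). Feedback amplifies estimation errors in the code of Schalkwijk and Kailath (1966), which Elia (2004) interpreted as the stabilization of an unstable system. Stabilizing unstable periodic orbits by small controls goes back to Ott et al. (1990). Feedback has also been used to identify particular nonlinear models (Beregi et al., 2020; Burghi et al., 2020). To our knowledge, no earlier work derives exponentially accurate recovery of all cell weights from memory, or determines its cost.

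Our proofs adapt rank arguments for accessibility (Jakubczyk and Sontag, 1990; Albertini and Dai Pra, 1995) and universal nonsingular controls (Sontag and Wirth, 1998). They also use extremal norms (Rota and Strang, 1960) and a standard trace argument for matrix semigroups (see Radjavi and Rosenthal, 2000).

## 3 Interrogators for RNNs

**Networks.** Inputs lie in a nonempty open convex set $\mathcal X\subseteq\mathbb R^d$, which may be bounded. A network of width $N$ has state $z_t=F(z_{t-1},x_t;\theta)\in\mathbb R^n$, with $z_0=0$. In a *tanh RNN*, $z=h$ and
$$h'=\tanh(Wh+Bx+b).$$
In an *LSTM*, $z=(h,c)$ and
$$c'=f\odot c+i\odot g,\qquad h'=o\odot\tanh c'.$$
The gates have preactivations $a^\bullet=W^\bullet h+B^\bullet x+b^\bullet$ for $\bullet\in\{i,f,g,o\}$. The gate $g$ uses tanh and the others use the logistic function.

The *cell weights* $\theta\in\mathbb R^p$ consist of all these matrices and biases. The output is $y_t=Ch_t+b^y$, and the whole network is $\omega=(\theta,C,b^y)$.

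**Responses.** At each step the network returns either $y_t$ plus Gaussian noise of fixed positive variance, or a one-hot token sampled from $\operatorname{softmax}(y_t,0)$. Each response uses fresh randomness. All results hold for both models.

**Nondegeneracy.** A network is *nondegenerate* if $C\ne0$ and the following holds.

- *Tanh RNN.* The matrix $W$ is invertible and has no zero entry. The rows of $B$ are nonzero and distinct up to sign. The vector $\chi=W^{-1}Be_1$ has no zero entry.
- *LSTM.* The matrices $W^o,W^f$ are invertible, and $W^f$ has no zero entry. The $3N$ rows of $B^i,B^f,B^g$ satisfy no nontrivial linear relation with integer coefficients in $[-6,6]$. With $\chi=(W^o)^{-1}B^oe_1$, the vectors $\kappa^\bullet=B^\bullet e_1-W^\bullet\chi$ have no zero entry for $\bullet=i,f,g$.

These conditions exclude a proper algebraic subset of weight space.

**Zoos and interrogators.** Extending the finite sets of Herrmann et al., a *zoo* $D$ is a compact set of nondegenerate networks of one architecture and size, no two of which have the same outputs on all inputs. Every small closed ball around a nondegenerate network is a zoo (Lemma A.2).

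An interrogator knows $D$ and has black-box access to one member. In each *step* it starts or continues a probing sequence, supplies one input and sees one response. It may be randomized. It is *non-interactive* if its choices ignore the responses.

Let $T_{\rm int}(D,\varepsilon)$ be the least number of steps with which an interrogator finds $\theta$ to Euclidean accuracy $\varepsilon$, with probability at least $2/3$ for every member of $D$. Define $T_{\rm non}(D,\varepsilon)$ likewise for non-interactive interrogators. Asymptotic statements refer to $\varepsilon\to0$, with $D$ and the noise fixed.

**Memory.** A network *remembers* if there are two prefixes $u,u'$ of equal length, an infinite stream $\bar x$ in a compact subset of $\mathcal X$, and $\rho>0$ with the following property. For every stream $x$ in $\mathcal X$ with $\sup_t|x_t-\bar x_t|\le\rho$, the distance between the states after $ux_{1:t}$ and $u'x_{1:t}$ fails to decay exponentially in $t$.

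For example, it suffices that two prefixes of equal length lead to different exponentially stable fixed points of some constant input.

### 3.1 Theoretical Aspects of Interactive Probing

All proofs are in Appendices A and B. The main result is the following.

**Theorem 3.1.** *Let $D$ be a zoo whose members remember, or a sufficiently small closed ball around a nondegenerate network that remembers. Then*
$$T_{\rm int}(D,\varepsilon)=O\big(\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon\big).$$
*The interrogator uses $O(\log\log\frac1\varepsilon)$ probing sequences of length $O(\log\frac1\varepsilon)$.*

One input coordinate and binary responses suffice, whatever the width. The bound is attained.

**Theorem 3.2.** *There is a nondegenerate tanh RNN that remembers, such that every sufficiently small closed ball $D$ around it has $T_{\rm int}(D,\varepsilon)=\Theta(\log\frac1\varepsilon\log\log\frac1\varepsilon)$.*

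Can fixed probes do as well? Call a tanh RNN *cooperative* if $W$ has positive entries. Call an LSTM cooperative if $\mathcal X$ is bounded, all four $W^\bullet$ have positive entries, and $B^gx+b^g$ is positive on the closure of $\mathcal X$.

**Theorem 3.3.** *Every closed ball $D$ of cooperative networks has $T_{\rm non}(D,\varepsilon)=\Omega(1/\varepsilon)$. For $\mathcal X=(-1,1)^d$, every $N,d$, and both architectures, there is a nonempty open set of nondegenerate cooperative networks that remember.*

The proof also gives finite zoos $D$ of LSTMs of fixed size in which identification takes $\Omega(|D|)$ non-interactive steps, but only $O(\log|D|\log\log|D|)$ interactive steps.

For comparison, we record the ordinary parametric rate. A zoo is *contractive* if there are $K$ and $\gamma<1$ such that $\|\partial z_{s+t}/\partial z_s\|\le K\gamma^t$ for all members, inputs, $s$ and $t$.

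**Proposition 3.4.** *If a closed ball $D$ is a contractive zoo, then $T_{\rm int}$ and $T_{\rm non}$ are both $\Theta(\varepsilon^{-2})$.*

With enough input coordinates, we can locate the boundary between the two rates. Let $\Lambda(W)$ be the joint spectral radius of the matrices $\Delta W$, where $\Delta$ is diagonal with entries in $[0,1]$.

**Theorem 3.5.** *Consider a nondegenerate tanh RNN with $\mathcal X=\mathbb R^d$ and $\operatorname{rank}B=N$. Fix $0<\delta<1$, and let $D$ be a sufficiently small closed ball around it.*

1. *If $\Lambda(W)<1$, then $T_{\rm int}$ and $T_{\rm non}$ are both $\Theta(\varepsilon^{-2})$.*
2. *If $\Lambda(W)>1$, put $L=\log(1/\varepsilon)/\log\Lambda(W)$. Then $O(\log\log\frac1\varepsilon)$ interactive sequences of length $(1+\delta)L$ suffice. An interrogator restricted to sequences of length at most $(1-\delta)L$ needs $\Omega(\varepsilon^{-\delta})$ steps.*

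Since $\Lambda(sW)=s\Lambda(W)$ for $s>0$, the remaining case $\Lambda(W)=1$ has measure zero.

## 4 Probing by Balancing

The interrogator of Theorem 3.1 first spends a constant number of steps locating the network coarsely. It then drives the network near an unstable periodic orbit, using at most $p$ different prefixes. In each period it estimates the hidden state and chooses inputs that push the state back toward the orbit.

These estimates need only constant accuracy. The interrogator runs several copies with identical inputs so that large estimation errors are rare. The feedback law is fixed and uses only the current period's responses.

The recorded *inputs* form the representation of the network. Replayed on a network with slightly different weights, they fail to keep it balanced. We show that the prefixes can be chosen so that a weight error in any direction grows exponentially after at least one of them.

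## 5 Discussion

Three properties of these architectures drive the result. First, inputs can move the state and its sensitivity to a weight change independently. This is why one unstable direction exposes every cell weight. Second, memory forces an unstable orbit that the interrogator can reach and control. Third, the same independence makes the state observable through any nonzero readout.

The results have limits. The constants depend on the zoo, and we do not bound their growth with width. We count probing steps and make no claim about decoding time. Hidden states evolve exactly, and probes are real vectors, as in the encoders of Herrmann et al. The readout is excluded from the fast rate because it does not affect the state.

The non-interactive lower bound covers cooperative networks, and we do not claim it for all networks that remember. Outside Theorem 3.5, we also leave open networks that neither remember nor are contractive.

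## 6 Conclusion and Future Work

Interactive probing has an exponential advantage on open sets of actual RNN weights. For nondegenerate networks, the ability to store one bit already makes the fast interactive rate available, and sampling noise in the responses does not prevent it.

Natural next questions concern stacked LSTMs, probes restricted to tokens, and dependence on width. It would also be useful to test whether trained probing encoders discover balancing strategies.

## Appendix A Theoretical Results

The letter $K$ denotes a positive constant that may change from line to line. It never depends on $\varepsilon$ or on time.

### A.1 Steering states and variations

A *word* $w$ is a finite input sequence. Write $F_w(z)$ for the state it produces from $z$, and put $J_w(z)=\partial_zF_w(z)$. A state is *reachable* if it equals $F_w(0)$ for some $w$. Given $(\eta,v)\in\mathbb R^n\times\mathbb R^p$, the *variation* along $w$ is
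$$\dot z_w=J_w(z)\eta+\partial_\theta F_w(z)v.$$
Throughout A.1–A.3 the network is nondegenerate, and $m=10n$. The following lemma is proved in Appendix B.

**Lemma A.1.** *Fix any state $z$.*

*(a) The matrix $J_w(z)$ is invertible for almost every word of each length.*

*(b) For each $(\eta,v)\ne0$, the map $w\mapsto(F_w(z),\dot z_w)\in\mathbb R^{2n}$ is a submersion at almost every word of each length at least $m$.*

Call $w$ *good at $z$* if $J_w(z)$ is invertible and $\partial_wF_w(z)$ is onto. By Lemma A.1, almost every word of length at least $m$ is good at a given state. A word with invertible Jacobian that ends in a good word is good.

Suppose $w$ is good at $z$. For $(z',z'')$ near $(z,F_w(z))$, the implicit function theorem gives a good word near $w$ that takes $z'$ to $z''$ and depends smoothly on $(z',z'')$. We call this *steering* $w$.

A *loop* at $z$ is a word with $F_w(z)=z$. It is *unstable* if $J_w(z)$ has spectral radius greater than one.

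**Lemma A.2.** *Small closed balls around a nondegenerate network are zoos. For every zoo there are finitely many words whose vector $\Phi$ of mean responses satisfies $|\omega-\omega'|\le K|\Phi(\omega)-\Phi(\omega')|$ on the zoo.*

*Proof.* A nonzero parameter direction $(v,\dot C,\dot b^y)$ changes the output by $C\dot h+\dot Ch+\dot b^y$. If $v\neq0$, then $(h,\dot h)$ covers an open set by Lemma A.1. If $v=0$, then $\dot h=0$ and $h$ covers an open set. In both cases some word detects the direction.

The mean response is an injective immersion as a function of $y$. Hence finitely many words give an immersion of the parameters, and the inequality holds locally. Take a finite cover of the zoo by such open neighborhoods. The pairs lying in no common neighborhood form a compact set, on which finitely many further words give a positive separation. ∎

**Lemma A.3.** *Suppose that $z^*$ has a good loop and can be reached from $z$. For each $(\eta,v)\ne0$, the variations along good words from $z$ to $z^*$ cover a nonempty open set.*

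*Proof.* Take a word from $z$ to $z^*$ and append loops until its length is at least $m$. Perturb it to a word $u$ at which both conclusions of Lemma A.1 hold. Steer the good loop to a word $w$ taking $F_u(z)$ to $z^*$.

Now vary $u$ while keeping $F_u(z)$ fixed. Its variation covers an open set, and $w$ acts on variations by an invertible affine map. ∎

**Lemma A.4.** *If no good loop at $z^*$ is unstable, the Jacobians of all good loops at $z^*$ are bounded.*

*Proof.* Assume there is a good loop. The Jacobians form a semigroup $\mathcal S$, whose linear span $\mathcal A$ is an algebra. Lemma A.3 with $v=0$ gives $\mathcal A\eta=\mathbb R^n$ for every $\eta\ne0$.

Suppose $X\in\mathcal A$ satisfies $\operatorname{tr}(XY)=0$ for all $Y\in\mathcal A$. If $X\eta\ne0$, choose $Y\in\mathcal A$ with $YX\eta=\eta$. Every power of $YX$ has trace zero, so $YX$ is nilpotent, a contradiction. Thus $X=0$.

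For a basis $Y_j\in\mathcal S$ of $\mathcal A$, it follows that $\max_j|\operatorname{tr}(XY_j)|$ is a norm on $\mathcal A$. On $\mathcal S$ this norm is at most $n$. ∎

### A.2 Memory forces an unstable loop

A *window* is a word of length $2m$, and a *block* consists of $2n+1$ windows. A block $w$ is *universal* if the following hold for every initial state $z$ and every $\eta$, with $v=0$.

- **(U1)** In some window, both halves are good at the states where they begin.
- **(U2)** Either $J_w(z)\eta=0$, or for some window the map from its inputs to the state and variation at its end is a submersion.

**Lemma A.5.** *Almost every block is universal.*

*Proof.* Allow inputs in all of $\mathbb R^d$. The sets below are definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use three standard facts (van den Dries, 1998, Chapter 4). A definable set is null exactly when it has less than full dimension. Projections do not increase dimension. A set with fibers of dimension at most $b$ over a set of dimension $a$ has dimension at most $a+b$.

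Consider the triples $(z,\eta,w)$ violating (U2). The variation is nonzero at the start of every window. Given $(z,\eta)$ and the preceding windows, Lemma A.1 confines the next window to a set of dimension at most $2md-1$. These triples therefore form a set of dimension at most
$$2n+(2n+1)(2md-1)=(2n+1)2md-1.$$
Its projection to the space of blocks is null. The same count applies to (U1). ∎

**Lemma A.6.** *A network that remembers has an unstable good loop at a reachable state.*

*Proof.* Suppose there is no such loop, and fix $u,u',\bar x,\rho$ as in the definition of memory. By Lemma A.5 and compactness, some stream $x$ within $\rho$ of $\bar x$ is a concatenation of blocks from a finite set $\mathcal W$ of universal blocks. We show exponential forgetting along $x$.

Choose a compact convex $\mathcal X_0\subset\mathcal X$ whose interior contains all inputs in $u$, $u'$ and $\mathcal W$. Let $Z$ be the closure of the states reachable with inputs in $\mathcal X_0$. It is compact: $h$ is bounded, and in an LSTM the forget gates stay uniformly below one, so $c$ is bounded too.

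*Step 1: the Jacobians are bounded.* Consider a state $\bar z$ and a window $\bar w_1\bar w_2$ with good halves. Call $z^*=F_{\bar w_1}(\bar z)$ its *hub*. By steering, $(\bar z,\bar w_1\bar w_2)$ has an open neighborhood, which we call a *patch*, with the following property. For each $(z,w)$ in the patch there are good words from $z$ to $z^*$ and from $z^*$ to $F_w(z)$, and their Jacobians have uniformly bounded inverses.

By (U1) and compactness, we can choose finitely many patches and a compact neighborhood $\mathcal W^+$ of $\mathcal W$, with inputs in $\mathcal X_0$, such that every block in $\mathcal W^+$ started in $Z$ has a window in one of the patches.

Consider a concatenation of such blocks, started at a reachable state of $Z$. Mark one such window in each block and label it by its patch. An *excursion* is the part strictly between two marked windows with the same label.

Adding one steering word at each end closes an excursion into a loop at the hub, which is reachable. The last part of this loop is good. By Lemma A.1(a), an arbitrarily small change of the earlier part, followed by steering the last part, makes the whole loop good. Lemma A.4 bounds its Jacobian. Hence the Jacobians of all excursions are uniformly bounded.

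Start at the first marked window and jump to the last one with the same label. Move to the next marked window and repeat. This uses at most one excursion per patch and leaves pieces of bounded total length. Therefore
$$\|J_w(z)\|\le K \tag{1}$$
for every concatenation $w$ of blocks from $\mathcal W^+$. By continuity, (1) holds for all $z\in Z$.

*Step 2: the Jacobians decay.* Let $\nu(z,\eta)=\sup_w|J_w(z)\eta|$, over these concatenations and the empty word. Then $|\eta|\le\nu(z,\eta)\le K|\eta|$.

Fix $z\in Z$, a unit vector $\eta$ and $w\in\mathcal W$. We claim that, for some $\gamma<1$,
$$\nu\big(F_w(z'),J_w(z')\eta'\big)\le\gamma\,\nu(z',\eta') \tag{2}$$
for all $(z',\eta')$ near $(z,\eta)$ with $z'\in Z$.

If $J_w(z)\eta=0$, this follows from the bounds on $\nu$. Otherwise, use the window supplied by (U2). For a fixed small $\xi>0$ and every nearby $(z',\eta')$, we can alter that window so that its final state is unchanged and its final variation is multiplied by $1+\xi$. The altered block stays in $\mathcal W^+$. The definition of $\nu$ then gives (2) with $\gamma=1/(1+\xi)$.

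By compactness, one $\gamma<1$ works everywhere. So the Jacobians along $x$ decay exponentially, uniformly on $Z$. Integrating along the curve $s\mapsto F_{(1-s)u+su'}(0)$ in $Z$ shows that the two trajectories converge exponentially. This contradicts memory. ∎

### A.3 An unstable loop reveals the weights

**Lemma A.7.** *Let $\lambda>0$. Suppose the network $\omega_0$ has a good loop $w_0$ at a reachable state $z^*$, and that its Jacobian has spectral radius greater than $e^{\lambda|w_0|}$. On some ball around $\omega_0$, accuracy $\varepsilon$ is attainable with probability $5/6$ from $O(\log\log\frac1\varepsilon)$ sequences of length $\lambda^{-1}\log\frac1\varepsilon+O(1)$.*

*Proof.* Steering and derivatives refer to $\omega_0$, whose cell weights are $\theta_0$.

*Step 1: an observable loop.* For a word $w'$, consider the map $O$ from the initial state to the vector of mean responses along $w'$. We can make $O$ an immersion at $z^*$ using $n$ pieces of length $m$, each with invertible Jacobian. Indeed, if $\eta\ne0$ is still in the kernel of the derivative, its current variation is nonzero. Lemma A.1 and $C\ne0$ supply a next piece that detects it, so the kernel shrinks.

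By analyticity, almost every word of each length at least $nm$ has this immersion property. Choose such a word $w'$ close to a power of $w_0$, and steer $w_0$ to a good word $w''$ that returns to $z^*$. Put $w=w'w''$ and $J=J_w(z^*)$. If the perturbation is small, $J$ has spectral radius greater than $e^{\lambda|w|}$.

*Step 2: the prefixes.* Define
$$\mathbf J(\eta,v)=\big(J\eta+\partial_\theta F_w(z^*)v,\ v\big).$$
Choose $e^{\lambda|w|}<\alpha<\beta$, below the spectral radius of $J$, such that no eigenvalue has modulus in $[\alpha,\beta]$. Let $\Pi$ be the spectral projection of $\mathbf J$ for moduli above $\beta$. Choose a norm satisfying $\|\zeta\|=\max(\|\Pi\zeta\|,\|\zeta-\Pi\zeta\|)$, in which $\mathbf J$ expands the range of $\Pi$ by at least $\beta$ and has norm at most $\alpha$ on its kernel.

For a word $u$ from $0$ to $z^*$, write $G_u=\partial_\theta F_u(0)$. The map $\eta\mapsto\Pi(\eta,0)$ is nonzero. For each $v\ne0$, the vectors $G_uv$ cover an open set by Lemma A.3. Hence the linear maps $v\mapsto\Pi(G_uv,v)$ have no common nonzero kernel vector.

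We can therefore choose at most $p$ prefixes and $0<\tau\le\frac12$ such that, for every $v$, one of the prefixes satisfies
$$\|\Pi(G_uv,v)\|\ge2\tau\|(G_uv,v)\|. \tag{3}$$

*Step 3: balancing.* Let $\Psi$ be a smooth local left inverse of $O$. For each prefix, run $M$ copies of the unknown network $\omega$ with identical inputs. After the prefix, repeat the following for $\ell$ periods.

1. Feed $w'$, average the $M$ response vectors, and apply $\Psi$. This gives an estimate $\hat z$ of the state $z$ at the start of the period.
2. Feed the steered version of $w''$ that takes $F_{w'}(\hat z)$ to $z^*$ under $\theta_0$. If it is undefined, feed $w''$.

Take small $0<r\le\delta$. Suppose that $|\omega-\omega_0|\le r$, that $|z-z^*|\le\delta$, and that the average is within $r$ of its mean. By smoothness, $|\hat z-z|\le Kr$, the word used is within $K\delta$ of $w$, and the next period starts within $Kr$ of $z^*$. The state after the prefix is also within $Kr$ of $z^*$. These constants are independent of $\delta$ and $r$.

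We fix $\delta$ in Step 4 and then take $r\le\delta/K$. The responses are sub-Gaussian, so each average is inaccurate with conditional probability at most $Ke^{-Mr^2/K}$. With $M=O(\log\ell)$, all averages are accurate with probability at least $5/6$. On that event, all states at period boundaries lie within $\delta$ of $z^*$.

*Step 4: decoding.* Return any $\hat\theta$ within $r$ of $\theta_0$ whose states, under all recorded input sequences, lie within $\delta$ of $z^*$ at every period boundary. On the event above, the true $\theta$ qualifies.

Put $v=\hat\theta-\theta$ and choose a prefix satisfying (3). Let $\zeta_j$ be the pair consisting of the difference of the two states after $j$ periods and $v$. Integrating derivatives along line segments gives
$$\|\zeta_0-(G_uv,v)\|\le K\delta|v|,\qquad\|\zeta_{j+1}-\mathbf J\zeta_j\|\le K\delta\|\zeta_j\|.$$
Write $a_j=\|\Pi\zeta_j\|$ and $\xi=(\beta-\alpha)/2$. Choose $\delta$ so small that $K\delta\le\xi\tau$ and that (3) implies $a_0\ge\tau\|\zeta_0\|$.

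Whenever $a_j\ge\tau\|\zeta_j\|$, we have
$$a_{j+1}\ge(\beta-\xi)a_j,\qquad \tau\|\zeta_{j+1}-\Pi\zeta_{j+1}\|\le(\alpha+\xi)a_j\le a_{j+1}.$$
So this condition persists, and $a_\ell\ge\alpha^\ell\tau\|\zeta_0\|$. Since $\zeta_\ell$ is bounded, $|v|\le K\alpha^{-\ell}\le Ke^{-\lambda\ell|w|}$. Choose the least $\ell$ that makes this at most $\varepsilon$. ∎

**Proof of Theorem 3.1.** Lemmas A.6 and A.7 give the statement for a small ball. For a zoo, choose finitely many such balls whose concentric halves cover it. By Lemma A.2, a constant number of steps finds a member of the zoo within half the smallest radius of $\omega$, with probability $5/6$. This selects a ball containing $\omega$, on which we apply Lemma A.7. ∎

### A.4 Lower bounds and the threshold

Consider two networks with the same readout. Let $h_t,h_t'$ be their hidden vectors at step $t$ when both receive the recorded inputs. In either response model, the chain rule bounds the Kullback–Leibler divergence of the transcripts by
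$$\mathrm{KL}\le K\,\mathbb E\sum_t|h_t-h'_t|^2. \tag{4}$$
Transcripts include the interrogator's random seed, and the expectation is under the first network. The bound also holds for transcripts stopped at a stopping time.

If the cell weights are $3\varepsilon$ apart, success on both networks requires total variation at least $1/3$. Pinsker's inequality then gives $\mathrm{KL}\ge2/9$.

**Proof of Theorem 3.2.** Take $\mathcal X=(-1,1)$, $y=h$ and
$$h'=\tanh(2h+x/200+s).$$
The ball is centered at $s=0$. Choose $0<s_0\le1/400$ so that it contains all $s\in[0,2s_0]$. Direct estimates give two facts for these parameters and all inputs.

- On $|h|\le1/5$, we have $\partial h'/\partial h\ge3/2$.
- Once $|h|\ge1/20$, its sign never changes. After boundedly many further steps, $|h|\ge4/5$ forever, and there $\partial h'/\partial h\le1/2$.

The central network is nondegenerate. It remembers, because the constant inputs $\pm1/2$ lead to the two trapping regions. Theorem 3.1 gives the upper bound.

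For the lower bound, put $\ell=\log_2(1/\varepsilon)$. We may assume that a successful interrogator uses $T\le\ell^{3/2}$ steps.

*Step 1: distortion.* Fix $s\in[0,s_0]$ and an integer $k\in[\ell/2,3\ell/4]$, and put $s'=s+2^{-k}$. For the recorded inputs, write
$$\Delta_t=h_t(s')-h_t(s)\ge0,\qquad S_t(\sigma)=\partial_\sigma h_t(\sigma).$$
Let $\tau$ be the first step, in any probing sequence, with $\Delta_t\ge1/10$. Put $\tau=\infty$ if there is none.

Along each sequence, the gaps up to step $\tau$ have bounded sum. They grow by a factor of at least $3/2$ while both states lie in $[-1/5,1/5]$. If one state leaves before $\tau$, both have the same sign and modulus at least $1/10$. After boundedly many further steps, the gaps obey $\Delta'\le\Delta/2+2^{-k}$. Since $T2^{-k}\le1$, the sum is bounded.

Along a sequence, $S'=\operatorname{sech}^2(a)(2S+1)$, where $a$ is the preactivation. As $\sigma$ ranges over $[s,s']$, $a$ varies by at most $2\Delta+2^{-k}$. The function $\log\operatorname{sech}^2$ is $2$-Lipschitz. By induction and the bound on the summed gaps, $S_t$ varies by a bounded factor on $[s,s']$. Thus
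$$K^{-1}2^k\Delta_t\le S_t(\sigma)\le K2^k\Delta_t\qquad(t\le\tau,\ \sigma\in[s,s']). \tag{5}$$

*Step 2: information per scale.* Draw $s$ and $k$ independently and uniformly from their ranges. Let $P$ and $P'$ be the joint laws of $(s,k)$ and the transcript stopped at $\min(\tau,T)$, with true parameter $s$ and $s'$ respectively.

Fix $s$, a transcript and a step $t$. By (5), each $k$ with $t\le\tau$ satisfies $\Delta_t\le K2^{-k}S_t(s)$ and $2^{-k}S_t(s)\le K$. The sum of $\Delta_t^2$ over these $k$ is therefore bounded by a geometric series with bounded sum. Averaging (4) over $k$ gives
$$\mathrm{KL}(P\|P')\le KT/\ell. \tag{6}$$

*Step 3: each scale must be crossed.* By (5), the states for $s$ and $s+3\varepsilon$ differ by at most $K\varepsilon2^k\le K\varepsilon^{1/4}$ up to $\tau$. By (4), their stopped transcripts have total variation $o(1)$.

The event that $\tau>T$ and the answer is correct for $s$ has probability at most $1/3$ under $s+3\varepsilon$. It thus has probability at most $1/3+o(1)$ under $s$. Hence $P(\tau\le T)\ge1/3-o(1)$.

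*Step 4: few sequences can be lost.* At step $\tau$, at least one of $h_\tau(s),h_\tau(s')$ has modulus at least $1/20$. Let $A$ and $A'$ be the corresponding events within $\{\tau\le T\}$.

Let $\sigma=s$ on $A$, or $\sigma=s'$ on $A'$. By the second fact above, later sensitivities in the same sequence are at most $K(S_\tau(\sigma)+1)$. Together with (5), this places the maximum of $S_t(\sigma)$ over that entire sequence in $[2^k/K,K2^k]$.

For a fixed true parameter, each sequence has such a maximum for only boundedly many $k$. Such a sequence has length at least $\ell/3$, since $S'\le2S+1$. There are at most $3T/\ell$ sequences that long. Averaging over $k$, and using that $s$ and $s'$ have bounded densities given $k$, we obtain
$$P(A)\le KT/\ell^2,\qquad P'(A')\le KT/\ell^2.$$
By Step 3, $P(A')\ge1/4$ for large $\ell$, whereas $P'(A')\le K\ell^{-1/2}$. Data processing gives $\mathrm{KL}(P\|P')\ge\frac18\log\ell-K$. With (6), $T=\Omega(\ell\log\ell)$. ∎

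**Proof of Theorem 3.3.** Vary one coordinate $s$ of $b$, or of $b^g$ for an LSTM. For fixed inputs, every coordinate of $h_t$ is nondecreasing in $s$. For a tanh RNN this follows from positivity of $W$. For an LSTM, induction gives $h,c,g\ge0$, and on this region the update is nondecreasing in $h$, $c$ and $s$.

Choose $s_0<\dots<s_k$ in the ball, with spacing $3\varepsilon$ and $k=\Omega(1/\varepsilon)$. Monotonicity gives
$$\sum_{j<k}|h_t(s_{j+1})-h_t(s_j)|^2\le4N.$$
Non-interactive inputs have the same law for every parameter. By (4), some adjacent pair therefore has divergence at most $KT/k$. Hence $T=\Omega(k)$.

It remains to construct the open sets. For a tanh RNN, take $W$ positive with row sums above $4$, and take $|b_j|<1/2$ and $B_{j1}>3$. The inputs $\pm e_1/2$ send $0$ into $\pm[1/2,1]^N$. Both boxes are invariant under inputs near $0$, so the network remembers.

For an LSTM, start from $a^i=a^f=0$, $a^g_j=1$ and
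$$a^o_j=R\Big(\frac1N\sum_lh_l+x_1-\frac18\Big).$$
Whenever $c\ge0$, we have $\tanh c'_j\ge\tanh(\frac12\tanh1)>1/3$. For large $R$, the inputs $\pm e_1/2$ send the initial state into the regions $h\in[1/4,1]^N$ and $h\in[0,1/16]^N$, with $c\geq0$. Both regions are invariant when $|x_1|\le1/32$.

These conclusions follow from strict bounds on the gates over a compact set of $(h,x)$, so they persist for nearby weights. The nearby networks with positive recurrent matrices form a nonempty open set of cooperative networks that remember. In both architectures, remove the degenerate algebraic subset. ∎

**Proof of Proposition 3.4.** Averaging responses to the words of Lemma A.2 gives $T_{\rm non}=O(\varepsilon^{-2})$. The one-step derivative with respect to $b$, or $b^g$, is bounded. Contractivity therefore bounds the derivative of $h_t$ with respect to that bias, uniformly in time and inputs. Changing the bias by $3\varepsilon$ gives divergence at most $KT\varepsilon^2$ in (4). Hence $T_{\rm int}=\Omega(\varepsilon^{-2})$. ∎

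**Proof of Theorem 3.5.** Write $\Lambda=\Lambda(W)$ and fix $\Lambda'>\Lambda$. For some length $t_0$, all products of $t_0$ matrices $\Delta W$ have norm below $(\Lambda')^{t_0}$. This persists near $W$. Hence all $t$-step Jacobians on a small ball have norm at most $K(\Lambda')^t$. Part 1 follows from Proposition 3.4.

Suppose $\Lambda>1$ and take $\Lambda'=\Lambda^{1+\delta/2}$. On sequences of length at most $(1-\delta)L$, a bias change of $3\varepsilon$ changes each state by at most $K\varepsilon^{\delta/2}$. By (4), $T=\Omega(\varepsilon^{-\delta})$.

For the upper bound, we use the theorem of Berger and Wang (1992). It states that the joint spectral radius of a bounded matrix set is the limsup, over $t$, of the supremum of the $t$-th roots of the spectral radii of products of length $t$. Thus for every $0<\lambda<\log\Lambda$, some product $\Delta_tW\cdots\Delta_1W$ has spectral radius greater than $e^{\lambda t}$.

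By continuity we may take all diagonal entries positive. Then $\Delta_j=\operatorname{diag}(1-h_j^2)$ for some $h_j\in(-1,1)^N$. Since $\operatorname{rank}B=N$, every such state is reachable from every state in one good step. Visiting $h_1,\dots,h_t$ gives a good loop at $h_t$ with this product as its Jacobian. Apply Lemma A.7 with $\lambda>(\log\Lambda)/(1+\delta)$. ∎

## Appendix B Tanh RNN and LSTM Details

We prove Lemma A.1. All maps are analytic on $\mathbb R^d$ in each input, so generic ranks do not depend on $\mathcal X$. A dot denotes differentiation in the direction $(\eta,v)$, with inputs fixed.

### B.1 Independent gates and invertibility

Fix an LSTM state. Consider a linear combination of monomials that have degree at most one in $x$, degree at most three in each $i_j$ and $g_j$, and exponents between $-1$ and $2$ in each $f_j$. If it vanishes for all inputs, it vanishes with $x$ and these gates treated as independent variables.

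Indeed, each gate is a nonconstant Möbius function of one of $e^{B^i_jx}$, $e^{B^f_jx}$, $e^{2B^g_jx}$. Clearing denominators gives a polynomial of degree at most three in each exponential. Nondegeneracy makes the frequencies of its monomials distinct. Exponentials with distinct frequencies are linearly independent over the polynomials in $x$.

In particular, $c'_j=f_jc_j+i_jg_j$ is nonzero for almost every input. When all $c'_j\ne0$, the step Jacobian is invertible. A first-order change of $(h',c')$ determines the change of $a^o$, then that of $h$ because $W^o$ is invertible, and then that of $c$ because $f>0$.

For a tanh RNN, the step Jacobian $\operatorname{diag}(1-h'^2)W$ is always invertible. Induction and Fubini's theorem prove part (a).

### B.2 Rank growth

Let $E_t\subseteq\mathbb R^{2n}$ be the image of the derivative of $x_{1:t}\mapsto(z_t,\dot z_t)$. Its dimension has a constant value $r_t$ almost everywhere. The step map on $(z,\dot z)$ has Jacobian
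$$\widetilde J=\begin{pmatrix}J&0\\\dot J&J\end{pmatrix},$$
which is invertible for almost all inputs. Since $E_{t+1}\supseteq\widetilde JE_t$, the ranks are nondecreasing. It suffices to prove
$$r_t=r_{t+5}\quad\Longrightarrow\quad r_t=2n, \tag{7}$$
because this gives $r_{10n}=2n$.

Assume $r_t=r_{t+5}$. Then $E_{s+1}=\widetilde JE_s$ almost everywhere for $t\le s<t+5$. Let $P_s$ be the projection of $E_s$ to the first factor, and let $V_s=\{\xi:(0,\xi)\in E_s\}$. We have
$$P_{s+1}=JP_s,\qquad V_{s+1}=JV_s,\qquad r_s=\dim P_s+\dim V_s.$$

We use the following observation. Let $t\le s<s'\le t+5$. Suppose that changing $z_s$ by a vector $X$ has the same first-order effect on $z_{s'}$ as changing $x_{s'}$ by $e_1$, identically in the state and weights. Differentiating this identity shows that $(X,\dot X)$ is carried to the input derivative of $(z_{s'},\dot z_{s'})$. That derivative lies in $E_{s'}$, so
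$$(X,\dot X)\in E_s. \tag{8}$$
For almost every $x_{1:s}$, this holds for almost all later inputs, and hence for all of them by continuity.

### B.3 Tanh RNNs

Use the state coordinate $q=Wh+b$. This induces an invertible affine change of $(h,\dot h)$, and the update becomes $q'=W\tanh(q+Bx)+b$. For $t\le s\le t+3$, equation (8) applies with $s'=s+2$ and
$$X_j=\chi_j\cosh^2(q_j+B_jx),\qquad x=x_{s+1}.$$
Its variation is
$$\dot X_j=\dot\chi_j\cosh^2(q_j+B_jx)+\chi_j\sinh(2q_j+2B_jx)(\dot q_j+\dot B_jx).$$
The functions $1$, $e^{\pm2B_jx}$ and $x_le^{\pm2B_jx}$ are linearly independent. Taking their coefficients shows that $E_s$ contains
$$\big(\chi_je_j,\ (\dot\chi_j\pm2\chi_j\dot q_j)e_j\big)\qquad\text{and}\qquad\big(0,\ \chi_j\dot B_{jl}e_j\big).$$
Thus $P_s=\mathbb R^N$, and $e_j\in V_s$ whenever $(\dot q_j,\dot B_j)\ne0$.

Suppose some $(\dot q_j,\dot B_j)$ is not identically zero at a time $s\in\{t,t+1\}$. Then $V_{s+1}$ contains $Je_j$ almost everywhere. This vector has no zero entry. Every coordinate of $\dot q_{s+1}$ is therefore a nonconstant analytic function of the inputs, and is nonzero almost everywhere. Hence $V_{s+1}=\mathbb R^N$, which gives (7).

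Otherwise, $\dot B=0$ and $\dot q_t=\dot q_{t+1}=0$ identically. Then $\dot h_{t+1}=0$, so $\dot Wh_{t+1}+\dot b=0$. Since $h_{t+1}$ covers an open set, $v=0$. Part (a) now gives $\eta=0$, a contradiction.

### B.4 LSTMs

For $t\le s\le t+4$, apply (8) with $s'=s+1$. Changing $h$ by $\chi$ reproduces the effect of $e_1$ on $a^o$. To reproduce its effect on $c'$, change $c_j$ by
$$X_j=\kappa^fc(1-f)+Q/f,\qquad Q=\kappa^i\,g\,i(1-i)+\kappa^g\,i(1-g^2).$$
We omit the unit index $j$ on the right. Differentiation gives
$$\dot X_j=(\dot\kappa^fc+\kappa^f\dot c)(1-f)-\kappa^fcf(1-f)\dot a^f+(\dot Q-Q\dot a^f)/f+Q\dot a^f.$$

By B.1, we may vary the gates independently in (8). Write $e_j^c,e_j^h$ for the coordinate vectors of the state. Varying only the gates of unit $j$ and subtracting shows that $E_s$ contains all differences of values of $(X_je^c_j,\dot X_je^c_j)$.

Since $X_j$ is nonconstant, $e^c_j\in P_s$. Moreover,
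$$Je^c_j=f_j\big(e^c_j+o_j\operatorname{sech}^2(c'_j)\,e^h_j\big). \tag{9}$$
Hence $P_s=\mathbb R^{2N}$ for $t+1\le s\le t+4$.

Suppose $e^c_j\notin V_s$. The differences above then lie on one nonvertical line. So for some $\mu$, the expression $\dot X_j-\mu X_j$ does not depend on the gates. We compare coefficients, for every $x$.

- The coefficient of $f^0$ is $Q\dot a^f$ plus a constant. Thus $\dot a^f=0$.
- The coefficient of $f^{-1}$ gives $\dot Q=\mu Q$. The terms of $\dot Q$ containing $i^3$ and $g^3$ are $2\kappa^i\dot a^i\,gi^3$ and $2\kappa^g\dot a^g\,ig^3$. Thus $\dot a^i=\dot a^g=0$, and then $\mu=\dot\kappa^i/\kappa^i$.
- The coefficient of $f$ gives $\dot\kappa^fc+\kappa^f\dot c=\mu\kappa^fc$.

With the constant $\nu_j=\dot\kappa^i_j/\kappa^i_j-\dot\kappa^f_j/\kappa^f_j$, we have proved, for almost every $x_{1:s}$,
$$e^c_j\notin V_s\quad\Longrightarrow\quad\dot a^i_j=\dot a^f_j=\dot a^g_j=0\text{ for all }x,\ \text{ and }\ \dot c_j=\nu_jc_j. \tag{10}$$

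*Case 1: some $e^c_j$ lies in $V_s$ on a set of positive measure, for some $s\in\{t+1,t+2\}$.* By (9), $V_{s+1}$ then contains a vector whose $h$-part is a nonzero multiple of $e_j$. Since $W^f$ has no zero entry, every coordinate of $W^f\dot h+\dot W^fh+\dot b^f$ at time $s+1$ is nonconstant. Each is therefore nonzero almost everywhere.

By (10), $V_{s+1}$ contains every $e^c_l$ almost everywhere. The same argument applies to $V_{s+2}$, which also contains every $Je^c_l$. Hence $V_{s+2}=\mathbb R^{2N}$, which gives (7).

*Case 2: otherwise.* The conclusions of (10) then hold identically, for all units, at times $t+1$ and $t+2$. For the step between these times they give $\dot c'_j=f_j\dot c_j$. Hence
$$\nu_j(f_jc_j+i_jg_j)=f_j\nu_jc_j.$$
Thus $\nu_j=0$, and $\dot c=0$ at both times.

Since $\dot a^f=0$ and $W^f$ is invertible, we also have $\dot h=Ah+\xi$ at both times, where $A=-(W^f)^{-1}\dot W^f$ and $\xi=-(W^f)^{-1}\dot b^f$. Differentiating $h'=o\odot\tanh c'$ now gives
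$$h'_j(1-o_j)\dot a^o_j=(Ah'+\xi)_j.$$
After substituting $\dot h=Ah+\xi$, the quantity $\dot a^o_j$ is affine in $(h,x)$. The identity holds on an open set of $(h,c,x)$ because $P_{t+1}=\mathbb R^{2N}$. By analyticity it holds everywhere.

Fix $(h,x)$ and vary $c$. Then $h'$ covers an open box, while $(1-o_j)\dot a^o_j$ stays fixed. It follows that $\xi=0$, that $A$ is diagonal, and that
$$\dot a^o_j=A_{jj}\big(1+e^{a^o_j}\big).$$
The left side is affine, and $a^o_j$ is a nonconstant affine function. Hence $A=0$ and $\dot a^o=0$.

We now have $\dot z_{t+1}=0$, and all four expressions $\dot W^\bullet h+\dot B^\bullet x+\dot b^\bullet$ vanish on an open set. Thus $v=0$, and part (a) gives $\eta=0$. This contradiction excludes Case 2 and completes the proof of Lemma A.1. ∎
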